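\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sP}{\mathbb{P}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\AW}{\mathcal{AW}}
\newcommand{\DKL}{\mathcal{D}_{\mathrm{KL}}}
\newcommand{\cpl}{\mathrm{Cpl}}
\newcommand{\bccpl}{\mathrm{Cpl}_{\mathrm{bc}}}

\title{Sample complexity of the entropic\\ adapted Wasserstein distance}
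\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Entropic regularization makes the classical Wasserstein distance estimable at rate $n^{-1/2}$ in every dimension. We determine its effect on the adapted Wasserstein ($\AW$) distance. Consider bounded $\R^d$-valued processes whose transition kernels are Lipschitz functions of the last $q$ states, and put $D=dq$. We show that the squared entropic $\AW$-distance can be estimated from $n$ sample paths with error of order $n^{-1/2}+(n\log n)^{-2/D}$. This is the minimax rate, logarithm included, if $d\ge3$ or $D\le4$, and it is minimax up to a logarithmic factor otherwise. In particular, the parametric rate is attainable exactly when $D\le 4$. Without regularization, and for Lipschitz constants at least $2$, the minimax error is at least of order $n^{-1/(D+2)}/\log n$. Thus regularization does not remove the curse of dimensionality, but where the curse persists it more than doubles the exponent.
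\end{abstract}

\section{Introduction}\label{sec:intro}

Entropic optimal transport owes its popularity to two properties. It is fast to compute, and its value can be estimated from $n$ samples at rate $n^{-1/2}$ in every dimension \cite{Gen19,MNW19}. For stochastic processes, the appropriate version is the entropic adapted Wasserstein distance, whose computation was studied in \cite{PW22,EP24}. Acciaio--Hou--Pammer \cite{AHP} found its closed form between Gaussian processes, which reduces estimation in a Gaussian model to that of means and covariances. Here we ask how many sample paths are needed when no parametric model is available.

Let $\X=[-1,1]^d$ and $T\ge2$. For laws $\mu,\nu$ on $\X^T$ and $\lambda\ge0$, set
\begin{equation}\label{eq:AW}
\AW_{2,\lambda}^2(\mu,\nu)\coloneqq\inf_{\pi\in\bccpl(\mu,\nu)}\int|x-y|^2\,d\pi+\lambda\DKL(\pi|\mu\otimes\nu).
\end{equation}
Here $\DKL$ is the relative entropy. The set $\bccpl(\mu,\nu)$ consists of the bi-causal couplings: those whose conditional law given $(x_{1:t},y_{1:t})$ couples the conditional laws of $\mu$ given $x_{1:t}$ and of $\nu$ given $y_{1:t}$, for every $t$.

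Fix $R>0$ and a memory length $q\in\{1,\dots,T-1\}$. We call $x_{((t-q+1)\vee1):t}$ the \emph{window} of the path $x$ at time $t$. Let $\calM$ be the set of laws on $\X^T$ such that, for $t=1,\dots,T-1$, the conditional law of $x_{t+1}$ given $x_{1:t}$ has a version that is an everywhere defined, $R$-Lipschitz function of the window, with values in $(\calP(\X),\W_1)$. For $q=T-1$ this is the class of laws with Lipschitz kernels from \cite{BBBW22}, and for $q=1$ it is its Markov subclass. No densities are assumed. We put
\[
D\coloneqq dq,\qquad
\risk_n(\lambda)\coloneqq\inf_{\widehat F}\ \sup_{\mu,\nu\in\calM}\E\big|\widehat F-\AW^2_{2,\lambda}(\mu,\nu)\big|,
\]
where $\widehat F$ ranges over the (possibly randomized) estimators based on independent samples of $n$ paths from $\mu$ and $n$ paths from $\nu$.

\begin{theorem}\label{thm:main}
Let $\lambda>0$. There are $c,C>0$ such that, for all large $n$,
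\begin{equation}\label{eq:rate}
\risk_n(\lambda)\le C\big(n^{-1/2}+(n\log n)^{-2/D}\big).
\end{equation}
If $d\ge3$ or $D\le4$, then also
\[
\risk_n(\lambda)\ge c\big(n^{-1/2}+(n\log n)^{-2/D}\big).
\]
In the remaining cases, $\risk_n(\lambda)\ge c\,n^{-2/D}(\log n)^{-2}$.
\end{theorem}

\begin{theorem}\label{thm:zero}
Let $R\ge2$. There is $c>0$ such that, for all large $n$,
\[
\risk_n(0)\ge c\,n^{-1/(D+2)}(\log n)^{-1}.
\]
\end{theorem}

All lower bounds hold even if $\nu$ is known. For Markov chains, Theorem~\ref{thm:main} gives the exact order of $\risk_n(\lambda)$ for all $d$ and $T$. We now relate these statements to earlier work.

\medskip
\noindent$\diamond$ \emph{Adapted vs classical entropic Wasserstein distance.}
The rate $n^{-1/2}$ of \cite{Gen19,MNW19} carries over to the adapted distance if and only if $D\le4$. The relevant dimension is that of the conditioning variables, and the dimension of the next state does not enter the exponent. To our knowledge, the best previous bounds on $\calM$ come from inserting the adapted empirical measure of Backhoff--Bartl--Beiglb\"ock--Wiesel \cite{BBBW22} into \eqref{eq:AW} and using stability \cite{EP24}. For $q\in\{1,T-1\}$ this gives the rate $n^{-1/(D+\max(d,2))}$, with an extra logarithm if $d=2$. Theorem~\ref{thm:main} improves the exponent in every case. For Markov chains with $d\ge4$, it rises from $1/(2d)$ to $2/d$.

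\medskip
\noindent$\diamond$ \emph{Positive vs vanishing regularization.}
For real-valued Gaussian processes, the formula of \cite[Theorem~1.1]{AHP} is built from the function
\begin{equation}\label{eq:gamma}
\gamma_\lambda(s)=\sup_{|p|<1}\Big\{2sp+\frac\lambda2\log(1-p^2)\Big\}.
\end{equation}
This function is smooth for $\lambda>0$. For $\lambda=0$, the case of Gunasingam--Wong \cite{GW25}, it equals $2|s|$, and the kink is responsible for the non-uniqueness in \cite[Example~4.1]{AHP}. Both theorems grow out of this contrast. We show that smoothness persists for all laws on $\X^T$ (Theorem~\ref{thm:lift}), and we prove Theorem~\ref{thm:zero} by placing a process at the kink. For $d\le2$ and $q\in\{1,T-1\}$, Theorem~\ref{thm:zero} matches the upper bound from \cite{BBBW22} up to logarithms.

\medskip
\noindent$\diamond$ \emph{Nested vs single conditional expectations.}
The simplest relative of our problem is the estimation of $\E[\E[Y|Z]^2]$ for a Lipschitz regression function on $\R^D$. Nearest-neighbour and cross-fitted estimators reach $n^{-1/2}+n^{-2/D}$ \cite{LCL10,NR18}. Higher-order influence functions do better if $Z$ has a sufficiently smooth density \cite{RLTV08}. We borrow the expansion around a pilot estimate from \cite{RLTV08}, and the sequential doubly robust correction from \cite{BR05}. Our new ingredient is a smoothing operator, defined through ranks along a space-filling curve, which averages over sets of mass about $1/(n\log n)$ and whose kernel nevertheless has an unbiased estimator for every law of $Z$. Rank neighbours were used for a related purpose in \cite{Cha21}. The replacement of $n$ by $n\log n$ is familiar from functional estimation on large alphabets \cite{JVHW15,WY16}, and our lower bounds use the moment matching method of \cite{LNS99,CL11,WY16}.

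\medskip
We keep $\lambda$ and $T$ fixed and do not track how the constants depend on them. The estimator is a sum of U-statistics of large fixed order, and we make no claim about its practical efficiency. The exact logarithmic factor for $d\le2$, $D\ge5$ remains open.

Further work on estimation includes \cite{AH24} for unbounded processes, \cite{AHPb} for laws with smooth densities, \cite{Wan26} for adapted distances smoothed by convolution, and \cite{Min26} for classical transport with small regularization.

\paragraph{Notations.}
We write $x_{s:t}=(x_s,\dots,x_t)$, and $e_1$ for the first unit vector of $\R^d$. The window at time $0$ is empty. For an open subset $O$ of a Banach space, $C^r_b(O)$ denotes the maps with bounded continuous Fr\'echet derivatives of orders $0,\dots,r$. Vector-valued integrals are Bochner integrals. The constants $c,C>0$ may change from line to line and may depend on $d,T,R,\lambda$ and on the functional being estimated, but never on $n,\mu,\nu$. We write $a\asymp b$ if $cb\le a\le Cb$.

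\section{Main results}\label{sec:main}

The upper bound holds for a whole class of functionals, which are smooth, vector-valued versions of the adapted functions of Hoover--Keisler \cite{HK84}.

\begin{definition}\label{def:nested}
Let $B_0,\dots,B_T$ be Banach spaces with $B_T=\{0\}$, and let $\Theta_t\subset B_t$ be compact and convex. Let
\[
g_0\colon\Theta_0\times\Theta_0\to\R,\qquad g_t\colon\X\times\Theta_t\to\Theta_{t-1}\quad(1\le t\le T)
\]
be restrictions of $C^r_b$ maps on convex open neighbourhoods of their domains. For $X\sim\mu\in\calP(\X^T)$ set
\begin{equation}\label{eq:theta}
\theta^\mu_T=0,\qquad\theta^\mu_t=\E\big[g_{t+1}(X_{t+1},\theta^\mu_{t+1})\,\big|\,X_{1:t}\big]\quad(0\le t<T).
\end{equation}
We call $F(\mu,\nu)=g_0(\theta_0^\mu,\theta_0^\nu)$ a \emph{nested functional of order $r$}.
\end{definition}

To put \eqref{eq:AW} in this form, we need entropic transport to be smooth in its marginals with respect to a weak norm, on a state space of infinite dimension. The proof follows the implicit function approach of \cite{CL20,CCL24}.

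\begin{lemma}\label{lem:lift}
Let $O$ be a bounded convex open set in a Banach space, $Z\subset O$ compact, $\mathsf c\in C_b^\infty(O\times O)$, $\lambda>0$ and $r\ge1$. Put $A=C_b^{r+1}(O)$ and regard $\calP(Z)$ as a subset of the dual $A^*$. Then
\[
V(\alpha,\beta)=\inf_{\pi\in\cpl(\alpha,\beta)}\int\mathsf c\,d\pi+\lambda\DKL(\pi|\alpha\otimes\beta)
\]
extends to a function in $C_b^\infty(O'\times O')$, where $O'$ is the $\varepsilon$-neighbourhood of $\calP(Z)$ in $A^*$ for some $\varepsilon>0$.
\end{lemma}

\begin{proof}
Put $k=e^{-\mathsf c/\lambda}$ and fix $z_0\in O$. Up to an equivalent norm, $A$ is a Banach algebra. The maps $z\mapsto k(z,\cdot)$ and $z\mapsto k(\cdot,z)$ are $C_b^\infty$ with values in $A$. Hence, for $a,b\in A^*$ and $\varphi,\psi\in A$, the formula
\[
\Gamma(a,b;\varphi,\psi)(z)=\Big(e^{\varphi(z)}\langle b,k(z,\cdot)e^\psi\rangle-1+\varphi(z_0),\ \ e^{\psi(z)}\langle a,k(\cdot,z)e^\varphi\rangle-1\Big)
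\]
defines a smooth map into $A\times A$, each derivative of which is bounded on bounded sets.

Let $\alpha,\beta\in\calP(Z)$. If $\Gamma(\alpha,\beta;\varphi,\psi)=0$, then integrating the two components against $\alpha$ and $\beta$ gives $\varphi(z_0)=0$. So the equation $\Gamma=0$ is the Schr\"odinger system with this normalization. As $\mathsf c$ is bounded, it has exactly one bounded solution, and $V(\alpha,\beta)=\lambda(\int\varphi\,d\alpha+\int\psi\,d\beta)$; see \cite{Nut21}. The equations bound $\varphi$ and $\psi$ first in the supremum norm and then in $A$, uniformly in $\alpha,\beta$.

At this solution, the derivative of $\Gamma$ in $(\varphi,\psi)$ is
\[
(u,v)\mapsto\big(u+Pv+u(z_0),\ v+P'u\big),
\]
where
\[
P(z,dw)=e^{\varphi(z)+\psi(w)}k(z,w)\beta(dw),\qquad P'(w,dz)=e^{\varphi(z)+\psi(w)}k(z,w)\alpha(dz).
\]
These are Markov kernels with $\alpha P=\beta$ and $\beta P'=\alpha$. They map bounded functions into $A$ with uniformly bounded norm, and $PP'(z,\cdot)\ge c\alpha$. The image of $(u,v)$ equals $(f,f')\in A\times A$ if and only if
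\[
u(z_0)=s\coloneqq\int f\,d\alpha-\int f'\,d\beta,\qquad v=f'-P'u,\qquad (I-PP')u=f-s-Pf'.
\]
The last right-hand side has $\alpha$-mean zero, and $PP'$ contracts such functions by the factor $1-c$ in the supremum norm. A Neumann series therefore determines $u$ up to a constant, which is fixed by $u(z_0)=s$. The equations then bound $u$ and $v$ in $A$. So the derivative is invertible, with inverse bounded uniformly in $\alpha,\beta$.

The implicit function theorem now gives $\varepsilon_0,\varepsilon_1>0$, independent of $\alpha,\beta$, with the following property. For $(a,b)$ within $\varepsilon_0$ of $(\alpha,\beta)$, the map $\Gamma(a,b;\cdot)$ has exactly one zero within $\varepsilon_1$ of the potentials of $(\alpha,\beta)$. This zero is smooth in $(a,b)$, with uniform bounds on each derivative. If $(a,b)$ is a pair of probabilities, the zero is its pair of potentials, by the uniqueness above. Since the local solutions are uniformly Lipschitz, it follows that they agree on overlaps once restricted to balls of a small common radius $\varepsilon$. The required extension is $\lambda(\langle a,\varphi\rangle+\langle b,\psi\rangle)$.
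\end{proof}

\begin{theorem}[Smooth nested representation]\label{thm:lift}
For $\lambda>0$ and every $r\ge1$, $\AW^2_{2,\lambda}$ is a nested functional of order $r$.
\end{theorem}

\begin{proof}
We construct $B_t$, $\Theta_t$, a bounded convex open set $O_t\supset\Theta_t$ and $V_t\in C_b^\infty(O_t\times O_t)$ backwards in time, starting from $B_T=\{0\}$ and $V_T=0$. Given these objects at time $t\ge1$, apply Lemma~\ref{lem:lift} with
\[
O=(-2,2)^d\times O_t,\quad Z=\X\times\Theta_t,\quad\mathsf c\big((x,a),(y,b)\big)=|x-y|^2+V_t(a,b).
\]
Set $B_{t-1}=A^*$, $\Theta_{t-1}=\calP(Z)$, $O_{t-1}=O'$, $V_{t-1}=V$ and $g_t(z)=\delta_z$. By Taylor's formula, $g_t\colon O\to A^*$ is $C_b^r$. The set $\Theta_{t-1}$ is convex, and it is compact because the inclusion $(\calP(Z),\W_1)\to A^*$ is Lipschitz. Finally, put $g_0=V_0$.

The dynamic programming principle \cite[Proposition~3.2]{AHP} states that the value function of \eqref{eq:AW} at time $t-1$ is the entropic transport cost between the two conditional laws of the next state, for the cost $|x_t-y_t|^2$ plus the value function at time $t$. Now $\theta^\mu_{t-1}$ is the image of the first of these laws under the injective map $x_t\mapsto(x_t,\theta^\mu_t)$, and likewise for $\nu$. By backward induction, the value function at time $t$ is $V_t(\theta^\mu_t,\theta_t^\nu)$. The case $t=0$ is the claim.
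\end{proof}

\begin{theorem}[Estimation of nested functionals]\label{thm:upper}
Let $F$ be a nested functional of order $8dT+1$. There are estimators $\widehat F_n$ such that, for all large $n$,
\[
\sup_{\mu,\nu\in\calM}\E\big|\widehat F_n-F(\mu,\nu)\big|\le C\big(n^{-1/2}+(n\log n)^{-2/D}\big).
\]
\end{theorem}

Theorems~\ref{thm:lift} and~\ref{thm:upper} give \eqref{eq:rate}. Theorem~\ref{thm:upper} is proved in Section~\ref{sec:proof}. We first establish the lower bounds.

\subsection{Lower bounds for the regularized distance}\label{sec:lower}

We use the method of two priors. Fix $\nu\in\calM$. Suppose that for each $n$ we have two random laws $\mu^\pm$ and two numbers $v_\pm$, with $\Delta=|v_+-v_-|>0$, such that as $n\to\infty$:
\begin{itemize}
\item[(a)] with probability tending to one, $\mu^\pm\in\calM$ and $|\AW^2_{2,\lambda}(\mu^\pm,\nu)-v_\pm|\le\Delta/4$;
\item[(b)] the unconditional laws of $n$-samples from $\mu^+$ and $\mu^-$ have total variation distance tending to zero.
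\end{itemize}
Then $\risk_n(\lambda)\ge\Delta/10$ for large $n$. Indeed, given an estimator with risk $\varepsilon\Delta$, choosing the nearer of $v_\pm$ is a test whose two error probabilities are at most $4\varepsilon+o(1)$ each.

All constructions use the same grids. Let $L=\lceil3\log n\rceil$, let $M$ be a power of two, and let $\rho\in(0,1/4]$ be a small constant. Put
\[
\G_j=\frac{\rho^j}{M}\{0,\dots,M-1\}^d,\qquad\G=\G_1\times\dots\times\G_q,\qquad K=M^D,\qquad h=\frac{\rho^{q+1}}M.
\]
The $K$ points of $\G$ are called cells. We take $X_t=0$ for $t<T-q$, and let $X_{T-q:T-1}$ lie in $\G$, up to a shift by half a mesh in one case below.

After $j$ steps on the grid, $1\le j\le q$, the possible windows are $\rho^j/(2M)$-separated. Suppose that, for each such $j$ and a constant $C_0$ not depending on $\rho$ or $n$,
\begin{equation}\label{eq:close}
\begin{gathered}
\text{all conditional laws of the next state are within}\\
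\text{$\W_1$-distance $C_0\rho^{j+1}/M$ of one common law.}
\end{gathered}
\end{equation}
Mixing each of these laws with the common one, with weights given by tent functions of radius $\rho^j/(4M)$, yields an everywhere defined kernel with Lipschitz constant at most $4C_0\rho$. Hence \eqref{eq:close} implies membership in $\calM$ once $\rho$ is small enough.

\begin{lemma}\label{lem:prior}
For every integer $L\ge2$ there is a random pair $(w,s)\in(0,1]\times\{-1,1\}$ such that, with absolute constants,
\[
\E w\asymp\E[sw]\asymp L^{-2},\qquad\E w^2\le CL^{-4},\qquad\E[sw^k]=0\quad(2\le k\le L).
\]
\end{lemma}

\begin{proof}
Let $\chi$ be a smooth even function supported in $(-2,2)$ and equal to $1$ on $[-1,1]$, and put $f(\phi)=\sum_{l\in\mathbb Z}\chi(l/L)e^{il\phi}$. Summation by parts gives $|f(\phi)|\le CL(1+L|\phi|)^{-4}$ on $[-\pi,\pi]$. For $-2L\le j<2L$ set
\[
\phi_j=\frac{(2j+1)\pi}{4L},\qquad\sigma_j=\frac{f(\phi_j)}{4L},\qquad w_j=\sin^2\frac{\phi_j}2.
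\]
If $P$ is a trigonometric polynomial of degree at most $L$, then $fP$ has degree less than $4L$, so $\sum_j\sigma_jP(\phi_j)=\frac1{2\pi}\int_{-\pi}^\pi fP=P(0)$. Thus $\sum_j\sigma_j=1$ and $\sum_j\sigma_jw_j^k=0$ for $1\le k\le L$. Since $|\sigma_j|\le C(1+|j|)^{-4}$ and $w_j\asymp(1+|j|)^2L^{-2}$, we have
\[
\sum_j|\sigma_j|\asymp1,\qquad\sum_j|\sigma_j|w_j\le CL^{-2},\qquad\Sigma\coloneqq\sum_j|\sigma_j|/w_j\asymp L^2.
\]
The lower bound on $\Sigma$ follows from the first two relations by Cauchy--Schwarz. Let $(w,s)=(w_j,\operatorname{sign}\sigma_j)$ with probability $|\sigma_j|/(w_j\Sigma)$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
Let $\nu=\delta_0$, and let $X$ equal $(0,\dots,0,e_1)$ with probability $p$ and $0$ otherwise. Then $\AW^2_{2,\lambda}(\mu,\nu)=p$, so $\risk_n(\lambda)\ge cn^{-1/2}$. From now on, let $D>4$.

\medskip\noindent\emph{Step 1: the functional.}
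Let $\nu$ be uniform on the two paths $(0,\dots,0,\pm e_1)$. Suppose that $X_T\in\{\pm e_1\}$ has conditional mean $\vartheta e_1$ given the past. By dynamic programming,
\begin{equation}\label{eq:functional}
\AW^2_{2,\lambda}(\mu,\nu)=\E|X_{1:T-1}|^2+\E\Psi(\vartheta),
\end{equation}
where $\Psi(\vartheta)$ is the entropic cost between a sign of mean $\vartheta$ and a fair sign. Parametrize couplings by the conditional means $\vartheta\pm p$ of the first sign given the second. With $J(x)=\int_0^x\operatorname{artanh}(y)\,dy$, this gives
\[
\Psi(\vartheta)=\min_p\Big\{2-2p+\lambda\Big(\frac{J(\vartheta+p)+J(\vartheta-p)}2-J(\vartheta)\Big)\Big\}.
\]
The objective is even in $\vartheta$, and at $\vartheta=0$ it has the non-degenerate minimizer $p=\tanh(2/\lambda)$. So $\Psi$ is even and smooth near $0$, with $\Psi''(0)=\lambda\sinh^2(2/\lambda)>0$. In particular, $\Psi(h)-\Psi(0)\asymp h^2$ as $h\to0$.

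\medskip\noindent\emph{Step 2: an auxiliary experiment.}
Attach to the cells $z\in\G$ independent copies $(w_z,s_z)$ of the pair in Lemma~\ref{lem:prior} and independent fair signs $\epsilon_z$. Under the prior $\pm$, set $\vartheta_z=h\epsilon_z\mathbf 1_{\{s_z=\pm1\}}$. An observation consists of a uniform cell $z$ and a letter in $\{0,+,-\}$ drawn with probabilities
\[
1-w_z,\qquad w_z(1+\vartheta_z)/2,\qquad w_z(1-\vartheta_z)/2.
\]
For $a+b\le L$, the moment $\E[w_z^a(w_z\vartheta_z)^b]$ is the same under both priors. This is clear if $b$ is zero or odd, and otherwise the difference is $h^b\E[sw^{a+b}]=0$. So, given the observed cells, the letters have the same law under both priors unless some cell occurs more than $L$ times. For at most $KL/6$ observations, this has probability at most $K(e/6)^L$, which tends to zero if $K\le Cn\log n$. On the other hand,
\begin{equation}\label{eq:gap}
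\E_+[w_z\Psi(\vartheta_z)]-\E_-[w_z\Psi(\vartheta_z)]=\big(\Psi(h)-\Psi(0)\big)\E[sw]\asymp h^2L^{-2}.
\end{equation}

\medskip\noindent\emph{Step 3: arbitrary $d$.}
Choose $M$ with $n\le K\le Cn$. We turn an observation into a path segment $X_{T-q:T}$ as follows. The letter $\pm$ gives $(z,\pm e_1)$. The letter $0$ gives $(z',\epsilon e_1)$, where $\epsilon$ is a fresh fair sign and $z'$ is $z$ with its last state shifted by $\rho^qe_1/(2M)$. Let $\mu^\pm$ be the resulting laws. They satisfy \eqref{eq:close}, the common laws being uniform on $\G_{j+1}$ or on $\{\pm e_1\}$. Step~2 gives (b).

By \eqref{eq:functional} and \eqref{eq:gap}, the two prior means of the functional differ by an amount of order $h^2L^{-2}$. Its standard deviation is at most $CK^{-1/2}L^{-2}$, and $K^{-1/2}=o(h^2)$ since $D>4$. So (a) holds, and $\risk_n(\lambda)\ge cn^{-2/D}(\log n)^{-2}$.

\medskip\noindent\emph{Step 4: $d\ge3$.}
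Now we discard the letters $0$. Put $y_z=w_z/\E w$, so that $\E y_z=1$, $\E y_z^2\le C$ and $y_z\le CL^2$. Let $\mu^\pm$ choose the cell $z$ with probability proportional to $y_z$, and then $X_T\in\{\pm e_1\}$ with mean $\vartheta_ze_1$. Take the least $M$ with $\lfloor KL/6\rfloor\,\E w\ge3n$, so that $K\asymp n\log n$. With probability tending to one, $\lfloor KL/6\rfloor$ observations of Step~2 contain $n$ non-zero letters, and the first $n$ of these form a sample from $\mu^\pm$. This proves (b). The functional equals
\[
\frac{K^{-1}\sum_zy_z\big(|z|^2+\Psi(\vartheta_z)\big)}{K^{-1}\sum_zy_z}.
\]
Numerator and denominator have standard deviation $O(K^{-1/2})=o(h^2)$. The denominator has mean $1$, and by \eqref{eq:gap} the two means of the numerator differ by $\Delta\asymp h^2\asymp(n\log n)^{-2/D}$.

It remains to check \eqref{eq:close} for $1\le j<q$. Fix the first $j$ grid states. They are shared by $K'\ge M^d$ cells. Let $\alpha$ be the measure on $\G_{j+1}$ to which each of these cells $z$ contributes the mass $y_z/K'$ at its next state, and let $u$ be uniform on $\G_{j+1}$. Put
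\[
\Xi=\sum_{l=0}^{\log_2M}2^{-l}\sum_{Q}|\alpha(Q)-u(Q)|,
\]
where $Q$ runs over the $2^{ld}$ dyadic blocks of $\G_{j+1}$ of generation $l$. Normalizing $\alpha$ changes each inner sum by at most $\Xi$. Transport along the dyadic tree therefore bounds the $\W_1$-distance between the normalized $\alpha$ and $u$ by $C\rho^{j+1}\Xi$. Since $d\ge3$,
\[
\E\,\Xi\le CM^{-d/2}\sum_{l=0}^{\log_2M}2^{l(d/2-1)}\le C/M.
\]
Changing one $y_z$ changes $\Xi$ by at most $CL^2/K'$. McDiarmid's inequality gives $\sP(\Xi>\E\,\Xi+1/M)\le\exp(-cM^{d-2}/L^4)$. A union bound over at most $qK$ initial segments yields \eqref{eq:close} with probability tending to one, with $C_0$ depending only on $d$. So (a) holds.
\end{proof}

\subsection{Lower bound for the unregularized distance}

\begin{proof}[Proof of Theorem~\ref{thm:zero}]
We keep the grids of Section~\ref{sec:lower}, with $\rho=1/4$ and $n\le M^{D+2}\le Cn$. There are two symmetric laws on $[-1,1]$ whose first $L$ moments agree and whose first absolute moments differ by at least $c/L$. This is the dual form of Bernstein's theorem on polynomial approximation of $|x|$; see \cite{LNS99,CL11}. Under the prior $\pm$, let the numbers $\vartheta_z/h$, $z\in\G$, be independent draws from the respective law.

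Let $Z=X_{T-q:T-1}$ be uniform on $\G$, and let $X_T\in\{\pm e_1\}$ have conditional mean $(\vartheta_Z-e_1\cdot X_{T-1})e_1$. Extending $\vartheta$ by tent functions as above gives a kernel with Lipschitz constant at most $1+4\rho=2$, so $\mu^\pm\in\calM$. Let $\nu\in\calM$ be the law of $(0,\dots,0,\epsilon e_1,\epsilon e_1)$ for a fair sign $\epsilon$. In the cost of the last two periods, the terms involving $\epsilon\,e_1\cdot X_{T-1}$ cancel. Dynamic programming gives
\[
\AW^2_{2,0}(\mu^\pm,\nu)=\E|Z|^2+3-2\,\E\Big[\max\E[\epsilon\,\vartheta_Z\,|\,X_{1:T-2}]\Big],
\]
where the maximum is over couplings of $\epsilon$ with the uniform variable $X_{T-1}$.

Fix $X_{1:T-2}$, which leaves $M^d$ cells. The signs of their $\vartheta_z$ are independent and fair if we give zeros a random sign. Let $\bar s$ be the average of these signs. We can make $\epsilon$ equal to the sign of $\vartheta_Z$ outside an event of probability $|\bar s|/2$. So the maximum is within $h|\bar s|$ of the average of $|\vartheta_z|$. Under each prior, the functional is therefore within $O(hM^{-d/2})$ of $\E|Z|^2+3-2\E_\pm|\vartheta_z|$ in mean. This proves (a) with $\Delta\ge ch/L$.

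With probability tending to one, every cell is observed at most $2M^2$ times. Consider a cell observed $k\le2M^2$ times. The observed signs have mean $a+\vartheta_z$, where $|a|\le1/2$. Relative to $\vartheta_z=0$, their likelihood is $\prod_{i\le k}(1+\vartheta_z\zeta_i)$, where the $\zeta_i$ are independent and centred with variance $1/(1-a^2)\le2$. By orthogonality, the squared $L^2$-distance between the two averaged likelihoods is at most
\[
4\sum_{j>L}\binom kj(2h^2)^j\le4\sum_{j>L}\frac1{j!}\le\frac4{L!}.
\]
As $K/\sqrt{L!}\to0$, summing over the cells gives (b). Hence $\risk_n(0)\ge ch/L$, which is the claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:proof}

Put $m=8dT$, so that the maps $g_t$ are $C_b^{m+1}$. For $\mu\in\calM$, backward induction in \eqref{eq:theta} shows that $\theta^\mu_t$ is a $C$-Lipschitz function of the window at time $t$. We need four lemmas. The first provides a crude pilot estimate.

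\begin{lemma}\label{lem:pilot}
From $n$ paths of $\mu\in\calM$ one can construct functions $\hat\theta^\mu_t\colon\X^T\to\Theta_t$ such that, for large $n$ and with probability at least $1-1/n$,
\[
\int\|\hat\theta_t^\mu-\theta_t^\mu\|^m\,d\mu\le Cn^{-1/2}\qquad(0\le t\le T).
\]
\end{lemma}

\begin{proof}
We omit the superscript $\mu$. Divide $[-1,1]$ into $J=\lfloor n^{1/(2m)}\rfloor$ equal intervals. This splits $\X^T$ into at most $n^{1/16}$ cubes $Q$. A \emph{$t$-block} is the set of paths whose window at time $t$ lies in a given product of these intervals. Let $\hat\mu$ be the empirical measure. Set $\hat\theta_T=0$ and, on each $t$-block $I$,
\[
\hat\theta_t=\E_{\hat\mu}[g_{t+1}(X_{t+1},\hat\theta_{t+1})\,|\,I],
\]
using any fixed point of $\Theta_t$ if $\hat\mu(I)=0$. By Bernstein's inequality, outside an event of probability $2n^{1/16}\exp(-n^{3/16}/3)$ we have
\[
|\hat\mu(Q)-\mu(Q)|\le n^{-1/16}\mu(Q)+n^{-3/4}\quad\text{for all }Q.
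\]
The $t$-blocks with $\mu(I)<n^{-5/8}$ then have total $(\mu+\hat\mu)$-mass at most $Cn^{-1/2}$. Any other $t$-block satisfies $\sum_{Q\subset I}|\hat\mu(Q)-\mu(Q)|\le2n^{-1/16}\mu(I)$, and in particular $\mu(I)\le2\hat\mu(I)$. Both $\theta_t$ and $g_{t+1}(X_{t+1},\theta_{t+1})$ are bounded and Lipschitz in the path, and they have the same $\mu$-average on $I$. Hence, on such a block,
\[
\|\hat\theta_t-\theta_t\|\le C/J+C\,\E_{\hat\mu}\big[\|\hat\theta_{t+1}-\theta_{t+1}\|\,\big|\,I\big].
\]
By Jensen's inequality, $\varepsilon_t=\int\|\hat\theta_t-\theta_t\|^m\,d(\mu+\hat\mu)$ satisfies $\varepsilon_t\le C(J^{-m}+n^{-1/2}+\varepsilon_{t+1})$. Since $\varepsilon_T=0$, the claim follows.
\end{proof}

The next lemma is the source of the logarithm. A Poisson sample of rate $N$ can estimate without bias a kernel of width $1/(NL)$, at a price exponential in $L$.

\begin{lemma}\label{lem:kernel}
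For $N\ge2$ and every integer $L\ge1$ there are a probability density $\kappa$ on $[0,1)$ and real numbers $(a_j)_{j\ge0}$ such that
\[
\delta\coloneqq\int_0^1p\,\kappa(p)\,dp\le\frac3{NL}
\]
and, if $\Pi$ is a Poisson variable of mean $Np$ with $p\in[0,1)$,
\[
\E a_\Pi=\kappa(p),\qquad(\E a_\Pi^2)^{1/2}\le\Lambda Ne^{-Np/4},\qquad\text{where }\Lambda=2\cdot32^L.
\]
\end{lemma}

\begin{proof}
The Laguerre polynomials $\ell_j(x)=\sum_i\binom ji(-x)^i/i!$ are orthonormal for $e^{-x}dx$ on $(0,\infty)$ and satisfy $x\ell_j=(2j+1)\ell_j-(j+1)\ell_{j+1}-j\ell_{j-1}$. Let $P=\sum_jc_j\ell_j$, where $c_j$ is proportional to $(L-j)_+$ and $\sum_jc_j^2=1$. Then
\[
\int_0^\infty P^2e^{-x}dx=1,\qquad\int_0^\infty xP^2e^{-x}dx=\sum_j(j+1)(c_j-c_{j+1})^2=\frac3{2L+1}.
\]
By Markov's inequality, $\Sigma=\int_0^NP^2e^{-x}dx\ge1/2$. So the density $\kappa(p)=\Sigma^{-1}NP(Np)^2e^{-Np}$ satisfies the bound on $\delta$.

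In the basis $x^i/i!$, the coefficients of $P$ are at most $2^L$ in absolute value. Hence $P^2=\sum_{j\le2L}b_jx^j/j!$ with $|b_j|\le2^j4^L\le16^L$. Put $a_j=\Sigma^{-1}Nb_j$ for $j\le2L$ and $a_j=0$ otherwise. Then $\E a_\Pi=\kappa(p)$. The bound on the second moment follows from $\sP(\Pi\le2L)\le4^L\,\E2^{-\Pi}=4^Le^{-Np/2}$.
\end{proof}

We pair the two samples and attach an independent uniform mark to each pair. An \emph{observation} is thus $\omega=(X,Y,\xi)$, with law $\mathbf P=\mu\otimes\nu\otimes\mathrm{Unif}[0,1]$. Let $\calF_t=\sigma(\xi,X_{1:t},Y_{1:t})$.

Fix $1\le t<T$ and let $Z$ be the window of $X$ at time $t$. It lies in a cube of dimension at most $D$. There is a curve $\mathsf h$ from $[0,1]$ onto this cube with $|\mathsf h(u)-\mathsf h(v)|^D\le C|u-v|$; see \cite{Mil80}. Let $\iota=\min\mathsf h^{-1}(Z)$, and let $\Phi$ be the distribution function of $\iota$. The \emph{rank}
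\[
U(\omega)=(1-\xi)\Phi(\iota-)+\xi\Phi(\iota)
\]
is uniform and $\calF_t$-measurable, and $Z=\mathsf h(\Phi^{-1}(U))$ almost surely. Ranks depend on the unknown law. Their order is nevertheless observable, since for independent observations it almost surely agrees with the lexicographic order of $(\iota,\xi)$.

Let $p(\omega,\omega')=U(\omega')-U(\omega)\bmod1$ be the length of the arc from $U(\omega)$ to $U(\omega')$ on $\R/\mathbb Z$, and define
\[
(\calK^\mu_tf)(\omega)=\int\kappa\big(p(\omega,\omega')\big)f(\omega')\,\mathbf P(d\omega').
\]
This is a Markov operator preserving $\mathbf P$. It therefore contracts every $L^k(\mathbf P)$, $1\le k\le\infty$, also for vector-valued $f$, and $\calK^\mu_tf$ is $\calF_t$-measurable. Define $\calK^\nu_t$ in the same way from $Y$, and let $\calK_0^\mu=\calK_0^\nu$ be the expectation. We call the $2(T-1)$ functions $\kappa(p(\cdot,\cdot))$ \emph{rank kernels}.

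\begin{lemma}\label{lem:smooth}
For $1\le k\le m$ and $0\le t<T$, we have $\E\|\calK_t^\mu\theta_t^\mu-\theta_t^\mu\|^k\le C\delta^{\min(1,k/D)}$, and likewise for $\nu$.
\end{lemma}

\begin{proof}
The case $t=0$ is trivial. For $t\ge1$, put $\zeta=\mathsf h\circ\Phi^{-1}$. As $\Phi^{-1}$ is monotone with values in $[0,1]$, we have, with addition modulo one,
\[
\int_0^1|\zeta(u+p)-\zeta(u)|^D\,du\le C\int_0^1|\Phi^{-1}(u+p)-\Phi^{-1}(u)|\,du\le2Cp.
\]
Since $\theta^\mu_t$ is Lipschitz in the window, the quantity to be bounded is at most $C\iint|\zeta(u+p)-\zeta(u)|^k\kappa(p)\,du\,dp$. We conclude by Jensen's inequality if $k\le D$, and by the boundedness of $\zeta$ otherwise.
\end{proof}

A \emph{forest integral} with $r$ vertices is an expression
\begin{equation}\label{eq:forest}
\mathcal I=\int H(\omega_1,\dots,\omega_r)\prod_{e=(u,v)}\kappa\big(p_e(\omega_u,\omega_v)\big)\,d\mathbf P^{\otimes r}.
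\end{equation}
Here $e$ runs over the oriented edges of a forest on $\{1,\dots,r\}$, each edge carries one of the rank kernels, and $H$ is a known bounded real function.

\begin{lemma}\label{lem:forest}
Suppose we are given a main sample of $n'\ge\max(N,2r)$ observations and $r$ auxiliary samples whose sizes are Poisson of mean $N$, all independent. Then \eqref{eq:forest} has an unbiased estimator with variance at most $C_r\|H\|_\infty^2\Lambda^{2r}/N$.
\end{lemma}

\begin{proof}
We may assume $\|H\|_\infty\le1$. Give each edge $e$ its own auxiliary sample, whose ranks form a Poisson process of rate $N$ on the circle. Let $\hat\kappa_e(\omega,\omega')=a_\Pi$, where $\Pi$ counts these ranks in the arc from the rank of $\omega$ to that of $\omega'$. This count is observable. For a tuple $\mathbf i=(i_1,\dots,i_r)$ of distinct indices of the main sample $(\omega^i)$, put
\[
W_{\mathbf i}=H(\omega^{i_1},\dots,\omega^{i_r})\prod_{e=(u,v)}\hat\kappa_e(\omega^{i_u},\omega^{i_v}).
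\]
The estimator is the average of all $W_{\mathbf i}$. By Lemma~\ref{lem:kernel}, it is unbiased. Moreover, given the main sample, $W_{\mathbf i}$ has $L^2$-norm at most $\Lambda^r\prod_e\varrho_e(\omega^{i_u},\omega^{i_v})$, where $\varrho_e=Ne^{-Np_e/4}$. Note that $\varrho_e\le N$, and that the integral of $\varrho_e$ in either variable is at most $4$.

\medskip\noindent\emph{Case 1} ($\mathbf i$ and $\mathbf i'$ share $j\ge1$ indices):
Glue the two copies of the forest at the shared indices. The first identification leaves a forest, and each further one creates at most one independent cycle. So deleting at most $j-1$ edges gives a forest. Bound $\varrho_e$ by $N$ on the deleted edges and integrate the rest leaf by leaf. Since $|\mathcal I|\le1$, this gives $|\mathrm{Cov}(W_{\mathbf i},W_{\mathbf i'})|\le C_r\Lambda^{2r}N^{j-1}$. Such pairs make up a fraction at most $C_r(n')^{-j}$ of all pairs.

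\medskip\noindent\emph{Case 2} ($\mathbf i$ and $\mathbf i'$ are disjoint):
The conditional means of $W_{\mathbf i}$ and $W_{\mathbf i'}$ given the main sample are independent. Their conditional covariance vanishes unless, for some edge $e$, the two arcs belonging to $e$ intersect. Fix $e$, and integrate out all vertices other than the four endpoints of its two copies. Arcs of lengths $p,p'$ with independent uniform starting points meet with probability at most $p+p'$. Hence
\[
|\mathrm{Cov}(W_{\mathbf i},W_{\mathbf i'})|\le C_r\Lambda^{2r}\int_0^1\!\!\int_0^1N^2e^{-N(p+p')/4}(p+p')\,dp\,dp'\le C_r\Lambda^{2r}/N.
\]
Averaging over all pairs proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We treat both processes at once. Write $\theta_t=(\theta^\mu_t,\theta^\nu_t)$, and let $\calK_t=(\calK_t^\mu,\calK_t^\nu)$ act componentwise. Put $G_0=g_0$ and $G_t(a,b)=(g_t(X_t,a),g_t(Y_t,b))$ for $t\ge1$, and let $G_t'$ be the derivative in $(a,b)$. Then
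\[
\theta_t=\E[G_{t+1}(\theta_{t+1})\,|\,\calF_t],\qquad F(\mu,\nu)=G_0(\theta_0).
\]
In Steps 1 and 2, expectations are taken under $\mathbf P$.

\medskip\noindent\emph{Step 1: smoothing with a second-order error.}
Define $\eta_T=0$ and $\eta_t=\calK_t[G_{t+1}(\eta_{t+1})]$. Each $\eta_t$ is $\calF_t$-measurable with values in $\Theta_t\times\Theta_t$. Since ranks are $\calF_t$-measurable, $\calK_t[G_{t+1}(\theta_{t+1})]=\calK_t\theta_t$, and so
\[
\|\eta_t-\theta_t\|_{L^k}\le C\|\eta_{t+1}-\theta_{t+1}\|_{L^k}+\|\calK_t\theta_t-\theta_t\|_{L^k}.
\]
Lemma~\ref{lem:smooth} gives
\begin{equation}\label{eq:eta}
\E\|\eta_t-\theta_t\|^k\le C\delta^{\min(1,k/D)}\qquad(1\le k\le m).
\end{equation}
Next, set $S_T=G_T(0)$ and
\begin{equation}\label{eq:S}
S_t=G_t(\eta_t)+G_t'(\eta_t)(S_{t+1}-\eta_t)\qquad(0\le t<T).
\end{equation}
The errors $\Delta_t=\E[S_t|\calF_t]-G_t(\theta_t)$ satisfy $\Delta_T=0$ and
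\[
\Delta_t=\big\{G_t(\eta_t)+G'_t(\eta_t)(\theta_t-\eta_t)-G_t(\theta_t)\big\}+G_t'(\eta_t)\,\E[\Delta_{t+1}|\calF_t].
\]
The term in braces has norm at most $C\|\eta_t-\theta_t\|^2$. By \eqref{eq:eta},
\begin{equation}\label{eq:bias}
|\E S_0-F(\mu,\nu)|\le C\delta^{\min(1,2/D)}.
\end{equation}

\medskip\noindent\emph{Step 2: reduction to forest integrals.}
Use a third of the observations to construct $\hat\theta_t=(\hat\theta_t^\mu,\hat\theta_t^\nu)$. We condition on these observations and assume that the bounds of Lemma~\ref{lem:pilot} hold. Let $\widetilde G_t$ be the Taylor polynomial of $G_t$ of degree $m$ at $\hat\theta_t$. Its coefficients are known, uniformly bounded functions of $\omega$. Define $\tilde\eta_t$ and $\widetilde S_t$ by the recursions of Step~1, with $\widetilde G_t$ in place of $G_t$. These functions are bounded by a constant, because the $\calK_t$ are Markov operators. By Taylor's theorem,
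\[
\|\widetilde G_t(\eta_t)-G_t(\eta_t)\|+\|\widetilde G'_t(\eta_t)-G'_t(\eta_t)\|\le C\|\eta_t-\hat\theta_t\|^m.
\]
The right-hand side has expectation at most $C(\delta+n^{-1/2})$, by \eqref{eq:eta}, Lemma~\ref{lem:pilot} and $m\ge D$. The maps $\widetilde G_t,\widetilde G_t'$ are uniformly Lipschitz on bounded sets, and each component of $\calK_t$ contracts $L^1$. Backward induction, first for $\tilde\eta_t-\eta_t$ and then for $\widetilde S_t-S_t$, yields
\begin{equation}\label{eq:taylor}
\E|\widetilde S_0-S_0|\le C(\delta+n^{-1/2}).
\end{equation}

We claim that $\E\widetilde S_0$ is a sum of forest integrals. Consider functions of $\omega_1$ of the form \eqref{eq:forest}, where $H$ may be vector-valued and the root variable $\omega_1$ is not integrated. Finite sums of such functions are stable under two operations:
\begin{itemize}
\item applying a multilinear map that is a known bounded function of $\omega_1$, which glues the forests at their roots;
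\item applying $\calK_t^\mu$ or $\calK_t^\nu$, which adds a new root, joined to the old one by a rank kernel if $t\ge1$ and isolated if $t=0$.
\end{itemize}
The function $\widetilde S_0$ arises from known functions by a fixed number of sums and such operations. This proves the claim. The number of forest integrals, and a bound $r$ on their numbers of vertices, depend only on $d$ and $T$. Each of them has $\|H\|_\infty\le C$, independently of $N$ and $L$.

\medskip\noindent\emph{Step 3: the estimator.}
Let $N=n/(6r)$. Use the second third of the observations as the main sample, and draw the $r$ auxiliary samples from the last third. Let $\widehat F_n$ be the sum of the estimators from Lemma~\ref{lem:forest}, truncated to $[-\|g_0\|_\infty,\|g_0\|_\infty]$. If the last third is too small for the auxiliary samples, put $\widehat F_n=0$. This event and the failure of the pilot have total probability $O(1/n)$. By \eqref{eq:bias}, \eqref{eq:taylor} and Lemmas~\ref{lem:kernel} and~\ref{lem:forest},
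\[
\E|\widehat F_n-F(\mu,\nu)|\le C\big((nL)^{-\min(1,2/D)}+32^{rL}n^{-1/2}\big).
\]
If $D\le4$, take $L=1$. If $D>4$, take $L=\lceil\varepsilon\log n\rceil$ with $0<\varepsilon r\log32<\frac12-\frac2D$. In both cases we obtain the stated rate.
\end{proof}

\section{Examples}\label{sec:examples}

We first illustrate the effect of regularization, and then write out the estimator for the simplest nested functional.

\begin{example}[The Gaussian kink]
Let $d=1$ and $T=2$. For independent standard Gaussians $Z_1,Z_2$, let $\mu$ be the law of $(Z_1,(s-1)Z_1+Z_2)$ and $\nu$ that of $(Z_1,Z_1+Z_2)$. With $\gamma_\lambda$ as in \eqref{eq:gamma}, \cite[Theorem~1.1]{AHP} gives
\[
\AW^2_{2,\lambda}(\mu,\nu)=5+(s-1)^2-\gamma_\lambda(1)-\gamma_\lambda(s).
\]
We have $\gamma_0(s)=2|s|$, while $\gamma_\lambda(s)=2s^2/\lambda+O(s^4)$ for $\lambda>0$. On average over the sign, a perturbation $s=\pm h$ thus changes the unregularized value by order $h$ and the regularized value by $O(h^2)$. The proof of Theorem~\ref{thm:zero} uses the same pair of slopes, $-1$ and $1$, with a perturbation that varies from cell to cell.
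\end{example}

\begin{example}[Real-valued processes]
Let $d=1$ and $R\ge2$. Theorems~\ref{thm:main} and~\ref{thm:zero}, together with the upper bounds of \cite{BBBW22} for $\lambda=0$, give $\risk_n(\lambda)=n^{-a+o(1)}$ with the following exponents $a$.
\begin{center}
\begin{tabular}{l|cc}
 & $\lambda=0$ & $\lambda>0$\\ \hline
Markov, any $T$ & $1/3$ & $1/2$\\
full memory, $T\le5$ & $1/(T+1)$ & $1/2$\\
full memory, $T\ge6$ & $1/(T+1)$ & $2/(T-1)$
\end{tabular}
\end{center}
For five periods with full memory, accuracy $\varepsilon$ requires $\varepsilon^{-6+o(1)}$ paths without regularization, and of order $\varepsilon^{-2}$ paths with it.
\end{example}

\begin{example}[Residual variance under an arbitrary design]
Let $Z$ have an arbitrary law on $\X$, and let $Y\in\{-1,1\}$ have an $R$-Lipschitz regression function $\theta(Z)=\E[Y|Z]$. The residual variance is $1-\E[\theta(Z)^2]$. For the path $(Z,Ye_1)$, the quantity $\E[\theta(Z)^2]$ is a nested functional with $g_2(x,0)=e_1\cdot x$, $g_1(x,a)=a^2$ and $g_0(a,b)=a$. These maps are polynomials, so no pilot is needed. With $\eta=\calK_1^\mu Y$, the recursion \eqref{eq:S} gives
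\[
\E S_0=\E[2Y\eta-\eta^2]=\E[\theta^2]-\E[(\eta-\theta)^2].
\]
The estimator of Lemma~\ref{lem:forest} is the average, over distinct indices $i,j,k$, of
\[
2\,Y^iY^j\,\hat\kappa(\omega^i,\omega^j)-Y^jY^k\,\hat\kappa(\omega^i,\omega^j)\,\hat\kappa'(\omega^i,\omega^k),
\]
where $\hat\kappa$ and $\hat\kappa'$ use independent auxiliary samples. Its error is of order $n^{-1/2}+(n\log n)^{-2/d}$. This is the minimax rate for every $d$. Constant regression functions give the lower bound $cn^{-1/2}$. For $d\ge5$, Steps 2 and 4 of Section~\ref{sec:lower} apply with $\vartheta_z^2$ in place of $|z|^2+\Psi(\vartheta_z)$.
\end{example}

\begin{thebibliography}{BBBW22}

\bibitem[AH24]{AH24} B.~Acciaio and S.~Hou. Convergence of adapted empirical measures on $\R^d$. \emph{Ann. Appl. Probab.} 34, 2024.

\bibitem[AHP24]{AHP} B.~Acciaio, S.~Hou and G.~Pammer. Entropic adapted Wasserstein distance on Gaussians. arXiv:2412.18794, 2024.

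\bibitem[AHP25]{AHPb} B.~Acciaio, S.~Hou and G.~Pammer. Estimating causal distances with non-causal ones. Preprint, 2025.

\bibitem[BBBW22]{BBBW22} J.~Backhoff, D.~Bartl, M.~Beiglb\"ock and J.~Wiesel. Estimating processes in adapted Wasserstein distance. \emph{Ann. Appl. Probab.} 32, 2022.

\bibitem[BR05]{BR05} H.~Bang and J.~M.~Robins. Doubly robust estimation in missing data and causal inference models. \emph{Biometrics} 61, 2005.

\bibitem[CL11]{CL11} T.~T.~Cai and M.~G.~Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39, 2011.

\bibitem[CCL24]{CCL24} G.~Carlier, L.~Chizat and M.~Laborde. Displacement smoothness of entropic optimal transport. \emph{ESAIM Control Optim. Calc. Var.} 30, 2024.

\bibitem[CL20]{CL20} G.~Carlier and M.~Laborde. A differential approach to the multi-marginal Schr\"odinger system. \emph{SIAM J. Math. Anal.} 52, 2020.

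\bibitem[Cha21]{Cha21} S.~Chatterjee. A new coefficient of correlation. \emph{J. Amer. Statist. Assoc.} 116, 2021.

\bibitem[EP24]{EP24} S.~Eckstein and G.~Pammer. Computational methods for adapted optimal transport. \emph{Ann. Appl. Probab.} 34, 2024.

\bibitem[Gen+19]{Gen19} A.~Genevay, L.~Chizat, F.~Bach, M.~Cuturi and G.~Peyr\'e. Sample complexity of Sinkhorn divergences. \emph{AISTATS}, 2019.

\bibitem[GW25]{GW25} M.~Gunasingam and T.-K.~L.~Wong. Adapted optimal transport between Gaussian processes in discrete time. \emph{Electron. Commun. Probab.} 30, 2025.

\bibitem[HK84]{HK84} D.~N.~Hoover and H.~J.~Keisler. Adapted probability distributions. \emph{Trans. Amer. Math. Soc.} 286, 1984.

\bibitem[JVHW15]{JVHW15} J.~Jiao, K.~Venkat, Y.~Han and T.~Weissman. Minimax estimation of functionals of discrete distributions. \emph{IEEE Trans. Inform. Theory} 61, 2015.

\bibitem[LNS99]{LNS99} O.~Lepski, A.~Nemirovski and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 1999.

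\bibitem[LCL10]{LCL10} E.~Liiti\"ainen, F.~Corona and A.~Lendasse. Residual variance estimation using a nearest neighbor statistic. \emph{J. Multivariate Anal.} 101, 2010.

\bibitem[MN19]{MNW19} G.~Mena and J.~Niles-Weed. Statistical bounds for entropic optimal transport: sample complexity and the central limit theorem. \emph{NeurIPS}, 2019.

\bibitem[Mil80]{Mil80} S.~C.~Milne. Peano curves and smoothness of functions. \emph{Adv. Math.} 35, 1980.

\bibitem[Min26]{Min26} \emph{Minimax estimation in entropic optimal transport.} arXiv:2612.36049, 2026.

\bibitem[NR18]{NR18} W.~K.~Newey and J.~M.~Robins. Cross-fitting and fast remainder rates for semiparametric estimation. Preprint, 2018.

\bibitem[Nut21]{Nut21} M.~Nutz. \emph{Introduction to entropic optimal transport.} Lecture notes, Columbia University, 2021.

\bibitem[PW22]{PW22} A.~Pichler and M.~Weinhardt. The nested Sinkhorn divergence to learn the nested distance. \emph{Comput. Manag. Sci.} 19, 2022.

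\bibitem[RLTV08]{RLTV08} J.~Robins, L.~Li, E.~Tchetgen and A.~van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} 2, 2008.

\bibitem[Wan26]{Wan26} X.~Wang. Limit distributions and bootstrap for smooth adapted Wasserstein distances. arXiv:2611.28468, 2026.

\bibitem[WY16]{WY16} Y.~Wu and P.~Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Trans. Inform. Theory} 62, 2016.

\end{thebibliography}
\end{document}
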